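# An Inverse Sauer Lemma Over $k$-ary Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Meng, Moran and Shaeiri proved that a class $\mathcal H\subseteq[k]^n$ of $\ell$-DS dimension $d$ has at most $U\ell^n$ members, where $U=\sum_{i\le d}\binom ni(k/\ell-1)^i$. This is the total size of $U$ cubes, that is, products of lists of $\ell$ labels. We ask whether a class of nearly this size must actually be made of about $U$ cubes, and we show that it must.

For fixed $d$ and $\ell\ge2$, every such class can be covered, apart from $\varepsilon U\ell^n$ vectors, by
$$U\cdot\exp\big(O((\log\log(1/\varepsilon))^2)\big)$$
cubes, uniformly in $n$ and $k$. The bound is optimal up to the constant in the exponent. Earlier covers have size quasi-polynomial in $n$, which is unavoidable if no exceptions are allowed.

We also show that a class attaining an $\varepsilon$ fraction of the Sauer bound fills an $\varepsilon^{1+o(1)}$ fraction of a single cube, and that near-extremal classes are close to unions of $O(U)$ subcubes of bounded codimension. As an application, we bound the information needed to describe a list predictor that fits a sample.

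## 1 Introduction

The Sauer–Shelah–Perles Lemma says that a binary class of bounded VC dimension has polynomially many patterns on $n$ points. List prediction behaves differently. A class can be learnable with lists of size $\ell$ and still have $\ell^n$ patterns: fix $\ell$ labels at each point and allow every choice among them. For this reason, Sauer inequalities for lists [5, 4, 8] bound the number of patterns by a polynomial times $\ell^n$.

Hanneke, Meng, Moran and Shaeiri [11] found the exact inequality for the $\ell$-DS dimension, the parameter that characterizes list learnability [6, 3, 4]. If $\mathcal H\subseteq[k]^n$ has $\ell$-DS dimension at most $d$, then
$$|\mathcal H|\le\Phi:=U\ell^n,\qquad\text{where}\quad U:=\sum_{i=0}^d\binom ni\Big(\frac{k-\ell}{\ell}\Big)^i.\tag{1}$$
Their proof counts monomials, and does not locate any product of lists in or near $\mathcal H$. This paper studies the inverse question: *are products of lists the only source of the factor $\ell^n$?*

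**Cubes.** Write $[k]=\{0,\dots,k-1\}$. A *cube* is a set $C_1\times\dots\times C_n\subseteq[k]^n$ whose sides $C_i$ all have size $\ell$. Equivalently, it is the set of labelings on which one $\ell$-list predictor makes no mistake. Two examples indicate what kind of answer to expect.

**Example 1.** Let $k=\ell q$. Take a class in $[q]^n$ of $1$-DS dimension at most $d$, and split each label into $\ell$ new labels, so that each vector becomes a cube. The new class has $\ell$-DS dimension at most $d$, because merging the labels again maps an $(\ell+1)$-pseudo-cube onto a $2$-pseudo-cube (the definitions are in Section 2). By the case $\ell=1$ of [11], the largest starting class has $\sum_{i\le d}\binom ni(q-1)^i=U$ members. So (1) is attained by a disjoint union of exactly $U$ cubes.

**Example 2.** Let $n=\ell=2$, $d=1$ and $k=5$, and view a class as a bipartite graph. Give the left vertices $0,\dots,4$ the neighborhoods
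$$\{0,1,2,3\},\quad\{0,1,2,3\},\quad\{0,1,4\},\quad\{2,3,4\},\quad\{0,1\}.$$
No subgraph has minimum degree $3$, and there are $16=\Phi$ edges, so the class is extremal. The two edges at the right vertex $4$ lie in no $4$-cycle. Thus even an extremal class need not be a union of cubes.

### Covering by Cubes

Earlier work concerns covers of the whole class. For $k=\ell+1$, a lemma of Huang and Ye [13] gives a cover by $n^{O(\log n)}$ cubes when $d$ and $\ell$ are fixed. Gao, Ma, Rong and Tran [8] sharpened it, extending the disambiguation theorem of Alon, Hanneke, Holzman and Moran [1]. For larger fixed alphabets, quasi-polynomial covers follow from the list compression scheme of Charikar and Pabbaraju [4].

In the other direction, counterexamples to the Alon–Saks–Seymour conjecture [2, 16] rule out disambiguations of polynomial size [1]. Hanneke, Moran and Waknine [12] used this to show that list learnable classes need not have bounded list compression schemes.

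For a class of size $\Phi/2$, these covers guarantee only that it fills a quasi-polynomially small fraction of some cube. We show that it fills a constant fraction. The Alon–Saks–Seymour obstruction can affect only a small part of the Sauer bound, and we determine how small.

## 2 The Inverse Theorem

Throughout, $n\ge d\ge1$ and $k>\ell\ge2$, and logarithms are natural. **The phrases "sufficiently small" and "sufficiently large" refer to thresholds that depend only on $d$ and $\ell$.**

**Pseudo-cubes and faces.** A nonempty set $P\subseteq[k]^S$ is an *$(\ell+1)$-pseudo-cube* if every axis-parallel line that meets $P$ contains at least $\ell+1$ of its points. The *$\ell$-DS dimension* $\mathrm{DS}_\ell(\mathcal H)$ is the largest size of a coordinate set $S$ for which the projection $\mathcal H|_S$ contains one. Projections of pseudo-cubes are pseudo-cubes. Hence, to verify $\mathrm{DS}_\ell(\mathcal H)\le d$, it suffices to consider sets of size $d+1$.

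A *face of codimension $r$* is obtained from a cube by shrinking $r$ of its sides to single labels. It has $\ell^{n-r}$ elements.

> **Theorem 2.1 (An inverse Sauer lemma).** There is an absolute constant $c_1$ with the following property. Let $\mathcal H\subseteq[k]^n$ have $\mathrm{DS}_\ell(\mathcal H)\le d$, let $\varepsilon>0$ be sufficiently small, and put
> $$K=\exp\big(c_1\ell^2d\,(\log\log(1/\varepsilon))^2\big).$$
> (i) If $|\mathcal H|\ge\varepsilon\Phi$, then some cube contains at least $|\mathcal H|/(KU)$ members of $\mathcal H$.
>
> (ii) There are at most $KU$ cubes that together contain all but at most $\varepsilon\Phi$ members of $\mathcal H$.

The factor $K$ depends on neither $n$ nor $k$. In (i), the density of $\mathcal H$ in the cube is at least $\varepsilon/K=\varepsilon^{1+o(1)}$. In (ii), an extremal class needs $(1-\varepsilon)U$ cubes by volume alone. For fixed $k,\ell,d$, the theorem also shows that $n^{d+o(1)}$ cubes achieve any inverse-polynomial $\varepsilon$, and that polynomially many achieve $\varepsilon=\exp(-e^{\sqrt{\log n}})$.

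The union of the covering cubes may have dimension larger than $d$. With faces in place of cubes we can preserve the dimension, and this gives a stability theorem for (1).

**Theorem 2.2 (Structure and stability).** *There is a constant $b=b(d,\ell)$ with the following property. For $\mathcal H$ and $\varepsilon$ as above, there is a class $\mathcal F$ such that:*

- *$\mathcal F$ is a union of at most $\varepsilon^{-b}U$ faces, each of codimension at most $b\log(1/\varepsilon)$;*
- *$\mathrm{DS}_\ell(\mathcal H\cup\mathcal F)\le d$ and $|\mathcal H\setminus\mathcal F|\le\varepsilon\Phi$.*

*In particular, if $|\mathcal H|\ge(1-\eta)\Phi$ then $|\mathcal H\triangle\mathcal F|\le(\eta+\varepsilon)\Phi$, and if $|\mathcal H|=\Phi$ then $\mathcal F\subseteq\mathcal H$.*

For each fixed $\ell$, the exponent in Theorem 2.1 has the correct order in both $\varepsilon$ and $d$.

**Theorem 2.3 (Tightness).** *There is an absolute constant $c_2>0$ such that, for all $d$ and $\ell$, there are arbitrarily small $\varepsilon>0$ with the following property. For every $k>\ell$ and $n\ge2\log(1/\varepsilon)$, some class $\mathcal H\subseteq[k]^n$ has $\mathrm{DS}_\ell(\mathcal H)\le d$, has size at least $2\varepsilon\Phi$, and satisfies*
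$$|\mathcal H\cap C|\le\frac{|\mathcal H|}{K'U}\quad\text{for every cube }C,\qquad\text{where }K'=\exp\big(c_2d\,(\log\log(1/\varepsilon))^2\big).$$
*Covering all but $\varepsilon\Phi$ of its members therefore requires at least $K'U/2$ cubes.*

**Organization.** Section 2.1 proves Theorems 2.1 and 2.2. Section 2.2 proves Theorem 2.3 and can be read on its own. Section 2.3 discusses extensions and open problems, and Section 3 gives an application to list learning.

### 2.1 Proof

We first enlarge $\mathcal H$ without changing its small projections. Each vector of the enlarged class has a *depth*, the least codimension of a face that passes through it and stays inside the class. We then compare two estimates:

- the vectors of depth $r$ occupy at most an $e^{-\Omega(r)}$ fraction of any cube;
- there is a random cube that contains each of them with probability at least $e^{-O(\log^2r)}/U$.

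Together, these show that few vectors are deep. The second estimate then covers the rest.

**The Tools.** We use three known results. The first is (1), applied to projections.

**Fact A** ([11, Theorem 2.1]). *If $\mathcal G\subseteq[k]^n$ and $\mathrm{DS}_\ell(\mathcal G)\le d$, then $\big|\mathcal G|_T\big|\le U\ell^{|T|}$ for every $T\subseteq[n]$.*

**Fact B** ([15, Theorem 1] and [11, Section 3.4.1]). *Let $\mathcal G\subseteq[k]^n$ have $\mathrm{DS}_\ell(\mathcal G)\le d$. To every $T\subseteq[n]$, $w\in\mathcal G|_T$ and $i\notin T$ one can assign a list $L_i(w)$ of at most $\ell$ labels so that, for all $g\in\mathcal G$ and $W\subseteq[n]$,*
$$\big|\{i\in W:\ g_i\notin L_i(g|_{W\setminus\{i\}})\}\big|\le d.\tag{2}$$

Indeed, Pabbaraju [15] bounds the maximum $\ell$-density of the one-inclusion graph of each $\mathcal G|_W$ by $d$. The flow argument of [11] turns this into an $\ell$-list orientation of outdegree at most $d$, which is (2).

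**Fact C** (Finner's inequality [7]). *Let $y$ have independent coordinates. Let $(h_a)$ be finitely many nonnegative functions, where $h_a$ depends only on the coordinates in $R_a$. If the weights $\lambda_a>0$ satisfy $\sum_{a:\,j\in R_a}\lambda_a\le1$ for every coordinate $j$, then*
$$\mathbb E\prod_ah_a(y)^{\lambda_a}\le\prod_a\big(\mathbb E\,h_a(y)\big)^{\lambda_a}.$$

**The Closure.** We may assume $\mathcal H\neq\emptyset$. Define
$$\mathcal G=\{x\in[k]^n:\ x|_S\in\mathcal H|_S\text{ whenever }|S|\le d+1\}.$$
Then $\mathcal H\subseteq\mathcal G$, and the two classes have the same projections to sets of size at most $d+1$. Hence $\mathrm{DS}_\ell(\mathcal G)\le d$ and $|\mathcal G|\le\Phi$. The *depth* of $x\in\mathcal G$ is the least codimension of a face $B$ with $x\in B\subseteq\mathcal G$. It is well defined because $\{x\}$ is a face.

Put $\kappa=(d+1)\ell^{d+1}$. The first estimate is a density increment, of the kind used for blockwise-dense sources in [10].

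**Lemma 2.4.** *Let $\mathcal A\subseteq\mathcal G$, and let $C$ be a cube with $|\mathcal A\cap C|=\alpha\ell^n>0$. Then there is a face $B\subseteq\mathcal G$ of codimension at most $\kappa\log(1/\alpha)$ with $|\mathcal A\cap B|\ge\alpha|B|$.*

*Proof.* Start with $B=C$. Suppose that, for some set $S$ of at most $d+1$ coordinates not yet fixed, a pattern of $B|_S$ is missing from $(\mathcal A\cap B)|_S$. Then some other pattern accounts for at least a $1/(\ell^{|S|}-1)$ fraction of $\mathcal A\cap B$. Fix the coordinates of $S$ to that pattern. The density of $\mathcal A$ in $B$ is multiplied by at least
$$(1-\ell^{-|S|})^{-1}\ge\exp(\ell^{-(d+1)}).$$

A density is at most $1$, so this happens at most $\ell^{d+1}\log(1/\alpha)$ times, and at most $\kappa\log(1/\alpha)$ coordinates get fixed. At the end, $B|_S=(\mathcal A\cap B)|_S$ for every set $S$ of at most $d+1$ unfixed coordinates. The same equality holds when $S$ includes fixed coordinates, since all members of $B$ agree on those. Thus $B|_S\subseteq\mathcal G|_S=\mathcal H|_S$ whenever $|S|\le d+1$, and so $B\subseteq\mathcal G$. ∎

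**The Random Cube.** The second estimate is the main step. Write $\psi(r)=\exp(1000\,\ell^2d\log^2r)$.

**Lemma 2.5.** *For every sufficiently large integer $r$ there is a random cube $\mathbf C$ such that every $x\in\mathcal G$ of depth at most $r$ satisfies*
$$\Pr[x\in\mathbf C]\ge\frac1{U\psi(r)}.$$

The cube will be a vote among weak predictors, as in the compression schemes of [14, 4]. A union bound over all coordinates would require about $\log n$ voters, each trained on $O(1)$ chosen examples. That is the source of the usual cost $n^{O(\log n)}$.

We instead train each voter on an $r^{-2}$ fraction of all coordinates. It then makes only $O(r^2)$ mistakes on average, so $O(\log r)$ voters suffice. Moreover, any particular example that a voter needs falls in its training set with probability $r^{-2}$. All voters read their labels from one common pattern, so the factor $U$ is paid only once.

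*Proof.* Set
$$p=r^{-2},\qquad s=16(\ell+1)d,\qquad u=\lceil8\log r\rceil,\qquad t=(\ell+1)u.$$
Since $r$ is sufficiently large, $r\ge st$. A *$p$-random set* contains each coordinate independently with probability $p$.

*Step 1: the construction.* For $w\in\mathcal G|_T$ and any $i\in[n]$, define
$$L_i^*(w)=\begin{cases}\{w_i\}&\text{if }i\in T\text{ and }w_i\notin L_i(w|_{T\setminus\{i\}}),\\ L_i(w|_{T\setminus\{i\}})&\text{otherwise.}\end{cases}$$
This list has at most $\ell$ labels, and it contains $w_i$ whenever $i\in T$.

A *seed* is a tuple $\sigma=(T_1,\dots,T_t,w)$, where $T_j\subseteq[n]$ and $w\in\mathcal G|_T$ for $T=\bigcup_jT_j$. For each $i$, the lists $L_i^*(w|_{T_1}),\dots,L_i^*(w|_{T_t})$ have total size at most $(\ell+1)\ell u$. So at most $\ell$ labels appear in more than $\ell u$ of them. Let $C(\sigma)$ be a cube whose $i$-th side contains all such labels, for every $i$.

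Draw independent $p$-random sets $T_1,\dots,T_t$, and then draw $w$ uniformly from $\mathcal G|_T$. Let $\mu$ be the resulting distribution on seeds, and let $\mathbf C=C(\sigma)$. By Fact A,
$$\mu(\sigma)\ge\frac1{U\ell^{|T|}}\prod_{j=1}^tp^{|T_j|}(1-p)^{n-|T_j|}.\tag{3}$$

*Step 2: a single voter.* Fix $x$ and a face $B=\prod_iB_i$ with $x\in B\subseteq\mathcal G$, whose set $E$ of fixed coordinates has size at most $r$. We analyze an experiment tailored to $x$, and compare it with $\mu$ in Step 4.

Let $y$ be uniform on $B$, and let $R$ be an independent $p$-random set. For $Q\subseteq[n]$, let $y^Q$ agree with $x$ on $Q$ and with $y$ elsewhere. Since $B$ is a product, $y^Q\in B\subseteq\mathcal G$. Define
$$f_i(Q,R,y)=\mathbf 1\big\{x_i\notin L_i^*(y^Q|_{Q\cup R})\big\},\qquad q_i(Q)=\mathbb E_{R,y}\,f_i(Q,R,y).$$
Note that $f_i=0$ for $i\in Q$, and that $f_i$ depends on $y$ only through $y|_R$.

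We first claim that every $Q$ satisfies
$$\sum_iq_i(Q)\le\ell d/p.\tag{4}$$
Fix $i\notin Q$ and write $L=L_i(y^Q|_{(Q\cup R)\setminus\{i\}})$. If $B_i\subseteq L$, then $L$ contains both $y_i$ and $x_i$, and so $f_i=0$. Hence $q_i(Q)\le\Pr[B_i\not\subseteq L]$. The list $L$, the label $y_i$ and the event $i\in R$ are mutually independent, and $y_i$ is uniform on $B_i$. Therefore
$$\Pr[i\in R\text{ and }y_i\notin L]\ge\frac p\ell\,q_i(Q).$$
By (2), with $g=y^Q$ and $W=Q\cup R$, the left-hand sides sum over $i\notin Q$ to at most $d$. This proves (4).

We next claim that there is a distribution $\nu$ on sets $Q$ of size at most $s$ such that
$$q_i:=\mathbb E_{Q\sim\nu}\,q_i(Q)\le\frac1{8(\ell+1)}\qquad\text{for every }i.\tag{5}$$
By the minimax theorem, it suffices to find, for each distribution $\pi$ on $[n]$, one such set $Q$ with $\mathbb E_{i\sim\pi}\,q_i(Q)\le1/(8(\ell+1))$.

Draw $i_0,\dots,i_s$ independently from $\pi$, independently of $R$ and $y$. Set
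$$Q=\{i_1,\dots,i_s\},\qquad g=y^{Q\cup\{i_0\}},\qquad W=Q\cup\{i_0\}\cup R.$$
Call $a\in\{0,\dots,s\}$ *bad* if $i_a$ occurs only once in the sequence and $g_{i_a}\notin L_{i_a}(g|_{W\setminus\{i_a\}})$. By (2), at most $d$ indices are bad. The pair $(g,W)$ is symmetric in $i_0,\dots,i_s$, so $0$ is bad with probability at most $d/(s+1)$. If $f_{i_0}(Q,R,y)=1$ and $i_0\notin R$, then $i_0\notin Q\cup R$, and $0$ is bad. It follows that
$$\mathbb E\,q_{i_0}(Q)\le p+\frac d{s+1}\le\frac1{8(\ell+1)}.$$
Some value of $Q$ does at least as well as this average, which proves (5).

*Step 3: the vote.* Draw $Q_1,\dots,Q_t$ from $\nu$, $p$-random sets $R_1,\dots,R_t$, and a single uniform $y\in B$, all independently. Let
$$Z_i=\sum_{j=1}^tf_i(Q_j,R_j,y).$$
The summands are dependent through $y$. We control this dependence with Fact C, in the spirit of the tail bound of [9].

Conditioned on $y$, the summands are independent with mean $\bar f_i(y)=\mathbb E_{Q,R}\,f_i(Q,R,y)$. So
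$$\mathbb E\,2^{Z_i}=\mathbb E\,(1+\bar f_i(y))^t\le\mathbb E\,e^{t\bar f_i(y)}.$$
Apply Fact C with one index $a=(Q,R)$ for each pair of positive probability, taking
$$h_a(y)=e^{ptf_i(Q,R,y)},\qquad R_a=R,\qquad\lambda_a=\Pr[(Q,R)]/p.$$
Each coordinate lies in $R$ with probability $p$, so these weights are admissible. Since $pt\le1$, we have $e^{pt}-1\le2pt$, and hence
$$\mathbb E\,e^{t\bar f_i(y)}=\mathbb E\prod_ah_a^{\lambda_a}\le\prod_a\big(1+2pt\,\mathbb E_yf_i(Q,R,y)\big)^{\lambda_a}\le e^{2tq_i}.$$
By (5), $2tq_i\le u/4$. Markov's inequality, applied to $2^{Z_i}-1$, now gives
$$\Pr[Z_i\ge u]\le\frac{e^{2tq_i}-1}{2^u-1}\le4tq_i\Big(\frac{e^{1/4}}2\Big)^u\le\frac{4tq_i}{r^3}.$$
Summing over $i$ and using (4), the probability that some $Z_i$ is at least $u$ is at most $4t\ell d/r\le1/4$.

Put $Q_*=\bigcup_jQ_j$, and let $\mathcal D$ be the event that every $R_j$ is disjoint from $Q_*\cup E$. It fails with probability at most $tp(st+r)\le2t/r\le1/4$.

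On $\mathcal D$, form the seed $\sigma^*$ with $T_j=Q_j\cup R_j$ and $w=y^{Q_*}|_T$. Since $R_j$ avoids $Q_*$, we have $w|_{T_j}=y^{Q_j}|_{T_j}$. So $x_i$ belongs to exactly $t-Z_i$ of the lists that define the $i$-th side of $C(\sigma^*)$. If $Z_i<u$, this number exceeds $\ell u$. Consequently,
$$\Pr[\mathcal D\text{ and }x\in C(\sigma^*)]\ge1/2.\tag{6}$$

*Step 4: comparison with $\mu$.* Condition on $Q_1,\dots,Q_t$, and fix a seed $\sigma=(T_1,\dots,T_t,w)$ that can arise on $\mathcal D$. The event "$\mathcal D$ and $\sigma^*=\sigma$" forces $R_j=T_j\setminus Q_j$ for every $j$. It also prescribes $y$ on $T\setminus Q_*$, a set disjoint from $E$. Its conditional probability is therefore at most
$$\ell^{-|T|+|Q_*|}\prod_{j=1}^tp^{|T_j|-|Q_j|}(1-p)^{n-|T_j|}\le U(\ell/p)^{st}\mu(\sigma),$$
where the inequality uses (3). Sum over the seeds with $x\in C(\sigma)$ and average over $Q_1,\dots,Q_t$. With (6), this yields
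$$1/2\le U(\ell r^2)^{st}\,\Pr[x\in\mathbf C].$$
Finally, $2\ell\le r$ and $st\le324\,\ell^2d\log r$, so $2(\ell r^2)^{st}\le r^{3st}\le\psi(r)$. ∎

**Few Vectors Are Deep.** We can now compare the two estimates.

**Lemma 2.6.** *For every sufficiently large $r$, at most $\frac12e^{-r/(2\kappa)}\Phi$ members of $\mathcal G$ have depth greater than $r$.*

*Proof.* Let $\mathcal G_j$ be the set of vectors of depth exactly $j$, where $j>r$. Suppose it has density $\alpha>0$ in some cube. By Lemma 2.4, it meets a face in $\mathcal G$ of codimension at most $\kappa\log(1/\alpha)$. Hence $\alpha\le e^{-j/\kappa}$. For the random cube of Lemma 2.5 with parameter $j$, we obtain
$$\frac{|\mathcal G_j|}{U\psi(j)}\le\mathbb E\,|\mathcal G_j\cap\mathbf C|\le e^{-j/\kappa}\ell^n.$$
So at most $\Phi\sum_{j>r}\psi(j)e^{-j/\kappa}$ vectors have depth greater than $r$. The lemma follows because $\log\psi(j)=o(j)$. ∎

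*Proof of Theorem 2.1.* Let $r=\lceil2\kappa\log(1/\varepsilon)\rceil$. By Lemma 2.6, at most $\varepsilon\Phi/2$ vectors have depth greater than $r$. Thus, if $\mathcal A\subseteq\mathcal G$ and $|\mathcal A|\ge\varepsilon\Phi$, at least half of $\mathcal A$ has depth at most $r$. By Lemma 2.5 and averaging, some cube $C$ satisfies
$$|\mathcal A\cap C|\ge\frac{|\mathcal A|}{2U\psi(r)}.\tag{7}$$
For (i), take $\mathcal A=\mathcal H$. For (ii), apply (7) repeatedly to the uncovered part of $\mathcal H$ until at most $\varepsilon\Phi$ vectors remain. Since $|\mathcal H|\le\Phi$, this takes at most $\lceil2U\psi(r)\log(1/\varepsilon)\rceil$ steps.

For sufficiently small $\varepsilon$ we have $\log r\le2\log\log(1/\varepsilon)$. Then $3\psi(r)\log(1/\varepsilon)\le K$ with $c_1=5000$, which proves both parts. ∎

*Proof of Theorem 2.2.* Choose faces inside $\mathcal G$ one at a time, as long as the uncovered part $\mathcal A$ of $\mathcal H$ has more than $\varepsilon\Phi$ elements. By (7), $\mathcal A$ has density at least $\varepsilon/K\ge\varepsilon^2$ in some cube. Lemma 2.4 then gives a face $B\subseteq\mathcal G$ of codimension at most $2\kappa\log(1/\varepsilon)$ with
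$$|\mathcal A\cap B|\ge\varepsilon^2|B|\ge\varepsilon^{2+2\kappa\log\ell}\,\ell^n.$$
The process therefore stops after at most $\varepsilon^{-b}U$ faces, where $b=2+2\kappa\ell$.

Let $\mathcal F$ be their union. Since $\mathcal H\cup\mathcal F\subseteq\mathcal G$, we have $\mathrm{DS}_\ell(\mathcal H\cup\mathcal F)\le d$ and $|\mathcal F\setminus\mathcal H|\le\Phi-|\mathcal H|$. The last inequality gives the two final assertions. ∎

### 2.2 Tightness

We use Pabbaraju's optimal refutation of the Alon–Saks–Seymour conjecture, which sharpens [2].

**Fact D** ([16, Theorem 3]). *There is a constant $c>0$ such that, for arbitrarily large $m$, some graph whose edges can be partitioned into $m$ complete bipartite graphs has chromatic number at least $\exp(c\log^2m)$.*

The idea of encoding such a graph as a class of dimension one is due to Alon, Hanneke, Holzman and Moran [1]. We adapt it to cubes, and then combine enough copies to reach a fraction of $\Phi$ that is independent of $n$ and $k$.

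*Proof of Theorem 2.3.* Take a graph from Fact D with $m$ sufficiently large. Let $\chi$ be its chromatic number, and let $(X_a,Y_a)$, for $a=1,\dots,m$, be the sides of its bicliques. Coloring $v$ by $\{a:v\in X_a\}$ shows that $\chi\le2^m$. Moreover, for all $a$ and $a'$,
$$X_a\cap Y_{a'}=\emptyset\qquad\text{or}\qquad X_{a'}\cap Y_a=\emptyset.\tag{8}$$
This is immediate when $a=a'$. When $a\ne a'$, one vertex from each intersection would give an edge lying in both bicliques.

**One Block.** A *block* consists of $M=2\ell m^2$ coordinates, with $2\ell m$ coordinates of each *type* $a\in\{1,\dots,m\}$. Let $N=\{1,\dots,\ell-1\}$. For a vertex $v$, let $B_v$ be the product whose side at each coordinate of type $a$ is
$$N\cup\{0\}\ \text{ if }v\in X_a,\qquad N\cup\{\ell\}\ \text{ if }v\in Y_a,\qquad N\ \text{ otherwise.}$$

Suppose that the edge $vv'$ lies in biclique $a$, and let $C$ be a cube. At each coordinate of type $a$, the sides of $B_v$ and $B_{v'}$ contain $\ell+1$ labels between them, so $C$ misses a label of one of the two. For one of the two products this happens at least $\ell m$ times. Then $C$ contains at most a $(1-1/\ell)^{\ell m}<2^{-m}$ fraction of that product.

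It follows that covering $\bigcup_vB_v$ requires at least $\chi$ cubes. Otherwise, assign to each $v$ a cube of the cover that contains at least a $1/\chi\ge2^{-m}$ fraction of $B_v$. This would be a proper coloring with fewer than $\chi$ colors.

Thus $P_0=\bigcup_vB_v\setminus[\ell]^M$ requires at least $\chi-1$ cubes. Put $\beta=2\ell M/\chi$. Some nonempty $P\subseteq P_0$ satisfies
$$|P\cap C|\le\beta|P|\qquad\text{for every cube }C.\tag{9}$$
If not, then since $\log|P_0|\le\ell M$, the greedy algorithm would cover $P_0$ with $\lceil\chi/2\rceil<\chi-1$ cubes.

For $z\in\{\ell,\dots,k-1\}$, let $P^z$ be $P$ with the label $\ell$ renamed $z$. It also satisfies (9), and each of its vectors uses the label $z$.

**Dimension One.** Consider $n'\ge JM$ coordinates, among which we designate $J$ disjoint blocks. Let $\mathcal H_{j,z}$ consist of the vectors that lie in $P^z$ on block $j$ and take values in $[\ell]$ everywhere else. These $J(k-\ell)$ sets are disjoint, and each has size $|P|\ell^{n'-M}$. Let $\mathcal H'$ be their union.

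We check that $\mathrm{DS}_\ell(\mathcal H')\le1$. Any two coordinates can be ordered as $i,i'$ so that, for each $z\ge\ell$, the vectors with label $z$ at $i'$ take at most $\ell$ values at $i$:

- If the coordinates do not share a block, these values lie in $[\ell]$.
- If they share a block, use (8) to order them so that their types $a,a'$ satisfy $X_a\cap Y_{a'}=\emptyset$. The values then lie in $N\cup\{z\}$.

An $(\ell+1)$-pseudo-cube on $\{i,i'\}$ could therefore use only the $\ell$ labels of $[\ell]$ at $i'$, which is impossible.

Now let $C$ be a cube, and let $h$ be the number of blocks in which some side of $C$ differs from $[\ell]$. The cube can meet $\mathcal H_{j,z}$ only if $j$ is one of these blocks, and then only for at most $\ell M$ values of $z$. In each of the other $h-1$ such blocks, some side misses a label of $[\ell]$. So $C$ contains at most a $\beta(1-1/\ell)^{h-1}$ fraction of $\mathcal H_{j,z}$. Since $h(1-1/\ell)^{h-1}\le\sum_{i\ge0}(1-1/\ell)^i=\ell$, we conclude that
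$$\frac{|\mathcal H'\cap C|}{|\mathcal H'|}\le\frac{\ell^2M\beta}{J(k-\ell)}.\tag{10}$$

**Dimension $d$.** Define $\varepsilon=\frac12(2eM\ell^M)^{-d}$. If $n\ge2\log(1/\varepsilon)$, then $n\ge dM$. Set $J=\lfloor n/(dM)\rfloor$, and split the coordinates into $d$ parts of size at least $JM$. Let $\mathcal H$ be the product of the classes $\mathcal H'$ built on these parts. Any $d+1$ coordinates include two from the same part, so $\mathrm{DS}_\ell(\mathcal H)\le d$.

We have
$$U\le\big(en(k-\ell)/d\big)^d\le\big(2eMJ(k-\ell)\big)^d.$$
It follows that $|\mathcal H|\ge(J(k-\ell))^d\ell^{n-dM}\ge2\varepsilon\Phi$. Multiplying (10) over the parts shows that every cube satisfies
$$\frac{|\mathcal H\cap C|}{|\mathcal H|}\le\frac{(2e\ell^2M^2\beta)^d}{U}=\frac1U\Big(\frac{4e\ell^3M^3}{\chi}\Big)^d\le\frac1U\exp\Big(-\frac c2\,d\log^2m\Big).$$
Finally, $\log\log(1/\varepsilon)\le3\log m$ for sufficiently large $m$, and $\varepsilon\to0$ as $m\to\infty$. The theorem follows with $c_2=c/18$. ∎

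### 2.3 Discussion and Open Problems

**The Natarajan dimension.** Suppose only that $\mathcal H$ has $\ell$-Natarajan dimension at most $d$. That is, no projection to $d+1$ coordinates contains a product of $(\ell+1)$-element sets. The closure inherits this property. Its projections satisfy Fact A with some $U'=O_{k,d}(n^d)$ in place of $U$ [5, 4, 8]. Its $\ell$-DS dimension is at most some $D=D(k,d)$ [11, Section 2.2], so Fact B holds with $D$ in place of $d$. Using $D$ in Lemma 2.5, the same proof gives the Natarajan analogue of Theorem 2.1, with $U'$ and $U'\ell^n$ in place of $U$ and $\Phi$. The constants now depend on $k$ as well.

**Dependence on the list size.** The exponents in Theorems 2.1 and 2.3 differ by a factor of order $\ell^2$. One factor of $\ell$ comes from the accuracy required of each voter, and the other from the number of voters. We do not know whether either is necessary.

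**Maximum classes.** Hanneke et al. [11] ask about the structure of the classes that attain (1). Theorem 2.2 gives an approximate description for $\ell\ge2$, and Example 2 shows that these classes are not always exact unions of cubes. Does each of them contain a whole cube? Can each be covered, with no exceptions, by $O_{d,\ell}(U)$ cubes?

## 3 Implications for List Learning

Fix $n$ unlabeled examples, and let $\mathcal H\subseteq[k]^n$ be the set of labelings that a concept class realizes on them. A learner sees a random labeling $Y\in\mathcal H$ and must describe an $\ell$-list predictor that fits all of it. In other words, it must name a cube containing $Y$. How much information does this take?

For $\ell=1$, the Sauer inequality bounds the answer by $\log U$, which is $O(\log n)$ for fixed $k$ and $d$. For $\ell\ge2$, the answer can be of order $\log^2n$: take $Y$ uniform on the class of Theorem 2.3, with $n=\lceil2\log(1/\varepsilon)\rceil$. The inverse theorem shows that the cost beyond $\log U$ is controlled by the entropy deficit
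$$\Delta(Y)=\log\Phi-\mathrm{Ent}(Y)\ge0,$$
where $\mathrm{Ent}$ denotes Shannon entropy.

**Theorem 3.1 (Describing a consistent list predictor).** *Let $\mathrm{DS}_\ell(\mathcal H)\le d$. One can assign to each $y\in\mathcal H$ a cube $C(y)\ni y$ so that every random $Y\in\mathcal H$ satisfies*
$$\mathrm{Ent}(C(Y))\le\log U+O_{d,\ell}\big(\log^2(2+\Delta(Y))\big).$$
*The order of the last term cannot be improved.*

In particular, if the labels are ambiguous enough that $\mathrm{Ent}(Y)\ge n\log\ell$, then $\Delta(Y)\le\log U$. The cost is then at most $(1+o(1))\log U$ as $U\to\infty$, as it is for single labels.

*Proof.* Fix a sufficiently large integer $j_0\ge3$. For each integer $j\ge j_0$, let $\mathcal C_j$ be the family of cubes from Theorem 2.1(ii) with $\varepsilon=e^{-j}$. Let $j(y)$ be the least $j\ge j_0$ for which $\mathcal C_j$ covers $y$. It exists because $e^{-j}\Phi<1$ for large $j$. Let $C(y)$ be a cube of $\mathcal C_{j(y)}$ that contains $y$.

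At most $e^{j_0-j}\Phi$ vectors have $j(y)=j$. Write $I=j(Y)$ and $\theta=\mathbb E\,I$. A positive integer random variable with mean $\theta$ has entropy at most $1+\log\theta$. Hence
$$\mathrm{Ent}(Y)=\mathrm{Ent}(I)+\mathrm{Ent}(Y\mid I)\le1+\log\theta+\log\Phi+j_0-\theta.$$
Since $\log\theta\le\theta/2$, this gives $\theta\le2(\Delta(Y)+j_0+1)$. The function $\log^2$ is concave on $[3,\infty)$, so
$$\mathrm{Ent}(C(Y))\le\mathrm{Ent}(I)+\mathbb E\log|\mathcal C_I|\le1+\log\theta+\log U+c_1\ell^2d\log^2\theta.$$
This proves the upper bound.

For the lower bound, let $Y$ be uniform on the class of Theorem 2.3, so that $\Delta(Y)\le\log(1/\varepsilon)$. Under any assignment, each cube is chosen with probability at most $1/(K'U)$. Therefore
$$\mathrm{Ent}(C(Y))\ge\log U+c_2d\,(\log\log(1/\varepsilon))^2.\qquad∎$$
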